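\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\bl}{\boldsymbol\lambda}

\begin{document}
\title{Sharp Memory Bounds for Isolating the Age of Information of Poisson Sources at a Finite-state Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Poisson sources that update a monitor through one server with exponential service times of mean at most one. Per-source queueing gives a source of rate $\lambda_n$ an average Age of Information (AoI) of at most $1/\lambda_n+O(N)$, whatever the other rates are. We determine how much memory such a guarantee requires when the server has $B$ packet slots and a finite-state Markovian controller that is not told the rates. A server is called $R$-isolating if every source has average AoI at most $R/\lambda_n+D$, where $D$ does not depend on the rates. For $R=1$ and $B\le N$, the least controller memory is $N\log_2\frac{N}{eB}+O(B\log\frac{2N}{B})$ bits, and the ordered lists of the Earliest Served First Serve policy attain it with shared slots. For every fixed $R>1$ and $B=o(N)$, the least memory per source tends to $\log_2\big(1+(R-1)^{R-1}/R^R\big)$ bits. This is the capacity of a Z-channel, and it is less than one bit. Finally, assume a common service rate, arrival rates within a factor $K$ of one another, and $M\ge\max\{B,c_0\log_2N\}$ bits for an absolute constant $c_0$. We show that the best worst-case ratio of the source-averaged AoI to the unrestricted optimum is then $\Theta(\min\{K,1+N/M\})$.
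\end{abstract}

\section{Introduction}
The Age of Information (AoI) of a source is the time elapsed since the generation of its freshest packet at the monitor \cite{kaul}. When many sources share a server, a source that reports rarely can be crowded out by sources that report often. The usual remedy is to keep state for every source. The purpose of this paper is to find out how much of that state is necessary.

Our starting point is the work of Gamgam and Akar \cite{ga}, who computed exact AoI distributions for $N$ Poisson sources under three policies. None of the policies uses arrival rates or time stamps.
\begin{itemize}
\item First Source First Serve (FSFS) holds the freshest packet of each source and serves the sources in the order in which their buffers became occupied.
\item Earliest Served First Serve (ESFS) has the same $N$ buffers. It keeps an ordered list of all sources and selects the waiting source that was served least recently.
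\item Single Buffer with Replacement (SBR) has one shared buffer and no per-source state.
\end{itemize}
Their examples, with up to five sources, show SBR falling further behind as the load and its asymmetry grow. The advantage of the first two policies has a simple form. Once source-$n$ has a packet waiting, its next delivery needs at most the current service, $N-1$ other services and its own. If mean service times are at most one, its average AoI is therefore at most $1/\lambda_n+N+1$, regardless of the other rates. Even a private, infinitely fast server would give $1/\lambda_n$. We call this property \emph{isolation}. ESFS pays for it with $N$ packet buffers and about $N\log_2N$ bits.

We study all servers with $B$ packet slots and a finite-state Markovian controller of $M$ bits that is not told the arrival rates. Such a server is \emph{$R$-isolating} if $E[\Delta_n]\le R/\lambda_n+D$ for every source and every rate vector, with $D$ independent of the rates. For Poisson arrivals and exponential service times, our contributions are as follows.
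\begin{itemize}
\item For $R=1$ and $B\le N$, the least memory is $N\log_2\frac N{eB}+O(B\log\frac{2N}B)$ bits (Theorem~\ref{thm:perfect}). With one slot, the least number of controller states lies between $N!$ and $(N+1)!$. Thus the $N$ buffers of ESFS can be removed, and its list is then essentially the smallest controller that works.
\item For fixed $R>1$ and $B=o(N)$, the least memory is
\[
(1+o(1))\,N\log_2\Big(1+\frac{(R-1)^{R-1}}{R^R}\Big)\quad\text{bits}
\]
as $N\to\infty$ (Theorem~\ref{thm:main}). With one slot, any fixed slack in $R$ thus reduces the requirement from about $\log_2N$ bits per source to less than one.
\item Suppose that the service rate is common and the arrival rates differ by a factor of at most $K$. If $M$ is at least $B$ and at least a constant multiple of $\log N$, the best worst-case ratio of the source-averaged AoI to the unrestricted optimum is $\Theta(\min\{K,1+N/M\})$ (Theorem~\ref{thm:average}). Hence, for fixed $K$ and large $N$, a loss proportional to the asymmetry is unavoidable whenever $M+B=o(N)$.
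\end{itemize}
The lower bounds allow randomization, preemption, idling and an arbitrarily large $D$.

Section~\ref{sec:related} reviews related work. Section~\ref{sec:marked} proves an entropy inequality for marked Markov chains. Section~\ref{sec:models} defines the model and proves the three results. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The average AoI in queues shared by Poisson sources is studied in \cite{yates}. Keeping one packet per source is considered in \cite{pappas}, and two-source systems of this type are analyzed in \cite{moltafet}. ESFS was introduced in \cite{ga}. Age-optimal scheduling under synchronized arrivals is treated in \cite{sun}. For independent arrivals, \cite{kadota} and \cite{saurav} give policies within factors 4 and 3 of optimal, in slotted and continuous time respectively. These policies store a packet for each source, and the size of the scheduler is not constrained.

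Isolation of flows is the classical aim of fair queueing \cite{demers}, and the schemes in \cite{mckenney,stoica} were designed to reduce its per-flow cost. The closest earlier result that we know is due to Das et al.\ \cite{das}, who showed that a router must keep per-flow state to enforce max-min bandwidth fairness with bounded error. We consider age under stationary Poisson traffic and obtain the leading constants. Age raises a difficulty that bandwidth does not: at a given throughput, a server can nearly halve the age by spacing its deliveries evenly. We show that, in the worst case, such spacing costs at least as much memory as it saves.

Several of our tools are borrowed. Storing a set with false negatives is the subject of lossy dictionaries \cite{pagh}, and a rate-distortion theorem for static membership testing is given in \cite{guo}. Lemma~\ref{lem:code} is a standard random covering argument of this kind, also related to channel simulation \cite{bennett}. The limits in Section~\ref{sec:scales} follow the idea of hierarchical aggregation of Markov chains \cite{coderch}. Section~\ref{sec:marked} uses Kac's recurrence argument \cite{kac}.

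\section{Marked Markov Chains}\label{sec:marked}
Entropy $H$, binary entropy $h$ and mutual information $I$ are measured in nats. A \emph{marked chain} is a stationary sequence $(Z_j,Y_j)_{j\in\mathbb Z}$, with $Z_j$ in a finite set and $Y_j\in\{0,1\}$, in which the law of $(Z_{j+1},Y_{j+1})$ given the past depends only on $Z_j$. Let
\[
q=\Pr\{Y_1=1\},\qquad G=\min\{j\ge1:Y_j=1\},\qquad r=E[G].
\]
Independent marks have $r=1/q$. The next theorem shows that a smaller $r$ requires entropy in the state.

\begin{theorem}\label{thm:marked}
For every marked chain with $r<\infty$ and every $p\in(0,1)$,
\[
H(Z_0)\ \ge\ \Big(2-\frac qp-pr\Big)\ln\frac1{1-p}.
\]
\end{theorem}
\begin{proof}
For each state $c$ of positive probability, let $z_c=\Pr\{Z_0=c\}$, $r_c=E[G\mid Z_0=c]$ and $N_c=|\{0\le j<G:Z_j=c\}|$. Since $r<\infty$, a mark $1$ almost surely occurs at or before time $0$. Splitting on the last such time and shifting it to $0$ gives $z_c=E[Y_0N_c]$. From the first visit to $c$ before $G$, the time remaining until $G$ has mean $r_c$. Hence $z_c\le qr_c$. Multiplying by $z_c$ and summing, we get
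\begin{equation}\label{eq:collision}
\sum_cz_c^2\le qr .
\end{equation}
Put $u=2-q/p-pr$ and $d=1-\sqrt{qr}$. We may assume $u>0$. The inequality of arithmetic and geometric means gives $u\le2d$, so $0<d<1$. We prove that
\begin{equation}\label{eq:sandwich}
u\ln\frac1{1-p}\ \le\ d\ln\frac1d+0.8\,d\ \le\ H(Z_0).
\end{equation}

By \eqref{eq:collision}, $H(Z_0)\ge-\ln\sum_cz_c^2\ge2d$. This gives the right inequality for $d\ge1/3$, because $\ln3+0.8<2$. For $d<1/3$, \eqref{eq:collision} shows that $\max_cz_c\le1-d$, so the law of $Z_0$ is majorized by $(1-d,d)$ and $H(Z_0)\ge h(d)$. By concavity, $-(1-d)\ln(1-d)\ge2d\ln(3/2)>0.8\,d$ in this range. This proves the right inequality.

For the left inequality, put $\eta=1-p$ and $s=\sqrt{1-qr}$, so that $s^2=d(2-d)$. We claim that $u\ln(s/\eta)\le2s^2/e$. This is clear if $\eta\ge s$, so let $\eta<s$. Since $r\ge1+\Pr\{Y_1=0\}$, the number $t=q+r-2$ is nonnegative. Moreover,
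\[
(r-q)^2=t^2+4t+4s^2\le(2s+t/s)^2 .
\]
Using $1/p\ge1+\eta$, we obtain $u\le-t+\eta(r-q)\le2\eta s$. The claim follows from $x\ln(1/x)\le1/e$ with $x=\eta/s$. Consequently,
\[
u\ln\frac1\eta\le2d\ln\frac1s+\frac{2s^2}e=d\ln\frac1d+d\Big[\frac{2(2-d)}e-\ln(2-d)\Big].
\]
The bracket is convex on $[0,1]$. Its endpoint values are $4/e-\ln2$ and $2/e$, both below $0.8$. This proves \eqref{eq:sandwich}.
\end{proof}

\section{Server Model and Memory Bounds}\label{sec:models}
There are $N\ge2$ independent Poisson sources with rate vector $\bl=(\lambda_1,\dots,\lambda_N)$. Service times of source-$n$ are exponential with rate $\mu_n$. We choose the time unit so that $\min_n\mu_n=1$, and write $\mu^*=\max_n\mu_n$.

A \emph{server} has $B\ge1$ slots, each holding at most one packet, and a controller with a finite state set $\cS$. The packet in service occupies a slot. The \emph{memory} is $M=\log_2|\cS|$ bits. The state specifies which slot, if any, is in service and the source being served. There are three kinds of events:
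\begin{itemize}
\item An arrival, whose source index is visible to the controller.
\item A \emph{tick} of the service clock, which delivers the packet in service, if there is one. Ticks occur at rate $\mu_n$ while source-$n$ is served, and at rate $1$ otherwise.
\item The expiry of an exponential timer whose rate depends on the state.
\end{itemize}
At each event the controller changes state, and it may store the arriving packet and move or erase stored packets. These choices are drawn from a distribution that depends only on the current state and the event. Packets are opaque, so anything the controller needs to know about them must be kept in its state. The server may depend on $N$, the service rates and the desired guarantee, but not on $\bl$. FSFS, ESFS and SBR are servers in this sense.

The controller is a Continuous Time Markov Chain (CTMC) with generator
\[
Q(\bl)=Q_0+\sum_n\lambda_n(A_n-\mathrm{Id}),
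\]
where $Q_0$ describes ticks and timers and the stochastic matrix $A_n$ describes a source-$n$ arrival. Let $V_n$ be the first delivery time of a source-$n$ packet that arrived after time $0$. For $x<t$, the AoI at time $t$ exceeds $x$ exactly when no packet arriving after $t-x$ has been delivered by $t$. Therefore, when the controller starts from a stationary law, the steady-state AoI $\Delta_n$ has the distribution of $V_n$.

A server is \emph{$(R,D)$-isolating} if
\[
E[\Delta_n]\le R/\lambda_n+D
\]
for all $n$, all $\bl\in(0,\infty)^N$ and all stationary laws of $Q(\bl)$. It is \emph{$R$-isolating} if this holds for some finite $D$. Necessarily $R\ge1$. For each server that we construct, we bound $E[V_n]$ from every initial state.

\subsection{Kept Packets and Separation of Time Scales}\label{sec:scales}
Fix $\tau>0$. A packet is \emph{kept} if, $\tau$ time units after its arrival, it has been delivered or is still in a slot. Every packet that is ever delivered is kept. Let $q_n=q_n(\bl,\pi)$ be the probability that a source-$n$ packet injected at time $0$ is kept, when the state just before the injection has law $\pi$. This is defined even if $\lambda_n=0$. On a bounded time interval, the law of the system is continuous in $(\bl,\pi)$ in total variation, so $q_n$ is continuous.

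Let $\pi$ be stationary. Since Poisson arrivals see time averages, kept packets of source-$n$ arrive at mean rate $\lambda_nq_n$. Each kept packet is delivered or occupies a slot for time $\tau$. Hence
\begin{equation}\label{eq:little}
\sum_n\lambda_nq_n\le B/\tau+\mu^* .
\end{equation}

Now fix an $(R,D)$-isolating server. Give some sources, called \emph{heavy}, a fixed rate $\nu>0$. Put the other sources, called \emph{light}, in any order, and number them $1,\dots,\ell$ accordingly. We send the light rates to zero one at a time, beginning with $\lambda_\ell$.

Let $\Lambda_m$ be the set of such rate vectors with $\lambda_1,\dots,\lambda_m>0$ and $\lambda_{m+1}=\dots=\lambda_\ell=0$. Let $\cA_\ell$ consist of the pairs $(\bl,\pi)$ with $\bl\in\Lambda_\ell$ and $\pi$ stationary for $Q(\bl)$. Recursively, let $\cA_{m-1}$ consist of the limits of sequences in $\cA_m$ along which $\lambda_m\to0$ and the other rates are constant. By compactness, every $\bl\in\Lambda_m$ occurs in a pair of $\cA_m$. In each pair, $\pi$ is stationary for $Q(\bl)$. Also, $\cA_0$ lies in the closure of every $\cA_m$.

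The closed communicating classes of $Q(\bl)$ are the same for all $\bl\in\Lambda_m$. Let $\Gamma_m(s)$ be the closed class that contains the state $s$, or a dummy symbol if $s$ is transient. We write $H_\pi(\Gamma_m)$ for its entropy when $s$ has law $\pi$.

\begin{lemma}\label{lem:scales}
Let $1\le m\le\ell$ and $(\bl,\pi)\in\cA_{m-1}$. If $R=1$, then $q_m=1$. If $R>1$ and $\kappa=-\ln(1-1/R)$, then
\begin{equation}\label{eq:step}
\kappa(1-Rq_m)\le H_\pi(\Gamma_{m-1})-H_\pi(\Gamma_m).
\end{equation}
Consequently, for $R>1$ every $(\bl,\pi)\in\cA_0$ satisfies
\begin{equation}\label{eq:total}
\kappa\sum_{n\text{ light}}(1-Rq_n)\le H(\pi).
\end{equation}
\end{lemma}
\begin{proof}
Number the source-$m$ arrivals after time $0$, and let $G_m$ be the index of the first kept one. At least $G_m$ of them arrive by the stopping time $V_m$. On $\cA_\ell$, Wald's identity therefore gives
\begin{equation}\label{eq:G}
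E[G_m]\le\lambda_mE[V_m]\le R+D\lambda_m .
\end{equation}
Each $\Pr\{G_m>j\}$ is continuous in $(\bl,\pi)$ wherever $\lambda_m>0$. By Fatou's lemma, $E[G_m]\le R+D\lambda_m$ also holds on $\cA_m$.

Take a sequence $(\bl^k,\pi^k)\in\cA_m$ converging to $(\bl,\pi)$ in which only the rate of source-$m$ varies. Let $\Pi=\lim_{t\to\infty}e^{tQ(\bl)}$. Multiply the balance equation
\[
\pi^k\big[Q(\bl)+\lambda_m^k(A_m-\mathrm{Id})\big]=0
\]
on the right by $\Pi$. Since $Q(\bl)\Pi=0$, we get $\pi^kA_m\Pi=\pi^k\Pi$, and in the limit $\pi A_m\Pi=\pi$.

Give a packet the mark $1$ if it is kept and $0$ otherwise. Let $A^y(s,s')$ be the probability, under the rates $\bl$, that a source-$m$ packet injected in state $s$ has mark $y$ and that the state is $s'$ after time $\tau$. Put $P^y=A^y\Pi$. Then $P^0+P^1=A_m\Pi$, which preserves $\pi$. Let $\varphi_c$ be the stationary law of the closed class $c$ of $Q(\bl)$. Both $\pi$ and the rows of $P^y$ are nonnegative combinations of the $\varphi_c$. Hence
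\[
\Pr\{Z_{j+1}=c',\,Y_{j+1}=y\mid Z_j=c\}=\sum_{s\in c,\ s'\in c'}\varphi_c(s)P^y(s,s')
\]
defines a marked chain in which $Z_0$ has the law of $\Gamma_{m-1}$ under $\pi$. It has $q=q_m$ and $\Pr\{G>j\}=\pi(P^0)^j\mathbf 1$.

As $k\to\infty$, the gaps between source-$m$ arrivals tend to infinity in probability, and during a gap the controller has generator $Q(\bl)$. Thus $\Pr\{G_m>j\}\to\pi(P^0)^j\mathbf 1$ for every $j$. The bound on $E[G_m]$ and Fatou's lemma give $r\le R$. If $R=1$, then $2-q\le r\le1$, so $q_m=1$.

Let $R>1$. A state in the support of $\pi$ is in the support of $\pi^k$ for large $k$, so it belongs to a closed class for $\Lambda_m$. Such a class is closed under both $A_m$ and $Q(\bl)$. Therefore $\Gamma_m$ is a function of $\Gamma_{m-1}$ on the support of $\pi$, and it is constant along the marked chain. Conditioning on its value again gives a marked chain. We apply Theorem~\ref{thm:marked} with $p=1/R$ to each conditioned chain and average:
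\[
H_\pi(\Gamma_{m-1})-H_\pi(\Gamma_m)=H_\pi(\Gamma_{m-1}\mid\Gamma_m)\ge\kappa(2-Rq_m-r/R)\ge\kappa(1-Rq_m).
\]
This is \eqref{eq:step}. Both sides of \eqref{eq:step} are continuous in $(\bl,\pi)$, so it holds on $\cA_0$ for every $m$. The sum over $m$ telescopes, and $H_\pi(\Gamma_0)\le H(\pi)$ gives \eqref{eq:total}.
\end{proof}

\subsection{Perfect Isolation: The Shared-slot ESFS Policy}
Let $B\le N$. Divide the sources into $B$ groups of size at most $g=\lceil N/B\rceil$. Each group has one slot and an ESFS list, which starts with its least recently served source. An arriving packet overwrites the slot of its group, unless the slot holds a packet from a source strictly earlier in the list. In that case the arrival is dropped. A pointer moves cyclically over the slots, and the slot under the pointer is in service. At a tick, the packet in this slot, if any, is delivered and removed, and its source moves to the end of the list. The pointer then advances.

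\begin{theorem}\label{thm:perfect}
Let $1\le B\le N$.
\begin{itemize}
\item[(a)] Every $1$-isolating server with $B$ slots has $|\cS|\ge N!/(B!\,B^{N-B})$.
\item[(b)] Shared-slot ESFS is $(1,2gB)$-isolating and has $|\cS|\le B\,((g+1)!)^B$.
\end{itemize}
Hence the least memory of a $1$-isolating server is $N\log_2\frac N{eB}+O(B\log\frac{2N}B)$ bits.
\end{theorem}
\begin{proof}
(a) Let all sources be light. For each of the $N!$ orderings, choose a pair in the corresponding set $\cA_0$, and assign to the ordering a state $s$ in the support of its law.

For a nonempty set $U$ of sources, the \emph{burst} of $U$ consists of one arrival from each member, in the order of the original indices, with no other event in between. Let $m$ be the last member of $U$ in the chosen ordering. We claim that if the burst is applied in state $s$, the source-$m$ packet is in a slot at its end with probability one.

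Since $\cA_0$ lies in the closure of $\cA_{m-1}$, there is $(\bl,\pi')\in\cA_{m-1}$ with $\pi'(s)>0$. All other members of $U$ have positive rates in $\bl$. Thus any state reachable from $s$ by the part of the burst before $m$ lies in the support of $\pi'$. After a source-$m$ packet is injected in such a state, with positive probability the next events are the rest of the burst, all within time $\tau$. If the packet could be lost along the way, we would have $q_m(\bl,\pi')<1$. This contradicts Lemma~\ref{lem:scales} and proves the claim.

For every $s$ and $U$, fix one outcome of the burst that has positive probability. Let $T(s,U)\subseteq U$ be the set of sources whose burst packets remain stored, so that $|T(s,U)|\le\min\{B,|U|\}$. In any ordering assigned to $s$, the last source lies in $T(s,\{1,\dots,N\})$. After it is removed, the last remaining source lies in $T(s,U)$ for the remaining set $U$, and so on. At most $B^{N-B}B!$ orderings are therefore assigned to one state.

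(b) The state consists of the pointer and, for each group, the list and the source in the slot, if any. This gives the bound on $|\cS|$.

Fix $n$ and any initial state. Call a tick a \emph{visit} if the pointer is at the slot of source-$n$. The ticks can be constructed to include a unit-rate Poisson process that is independent of the arrivals. Hence the wait for the next visit is always bounded by an Erlang variable of mean $B$ that is independent of future arrivals.

After the first visit the slot is empty, and we divide the subsequent time into stages. At the start of a stage, let $U$ consist of $n$ and the sources before it in its list, and put $\lambda_U=\sum_{m\in U}\lambda_m$. The stage ends at the first visit after the first arrival from $U$. Earlier deliveries in the stage do not change $U$, and the final visit delivers a packet from $U$. Either this is a source-$n$ packet and the stage \emph{succeeds}, or $U$ loses a member. So there are at most $g-1$ failures before a success.

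We count the source-$n$ arrivals in these stages. In each stage, those that follow the first arrival from $U$ have mean number at most $\lambda_nB$. If that first arrival is from source-$n$ and the stage fails, another member of $U$ must arrive before the visit. This joint event has probability at most $(\lambda_n/\lambda_U)\lambda_UB=\lambda_nB$, and it is impossible when $U=\{n\}$. The first arrival of the successful stage adds at most one. The mean count is thus at most $1+(2g-1)B\lambda_n$. Dividing by $\lambda_n$ and adding the wait for the first visit gives $E[V_n]\le1/\lambda_n+2gB$.

The last statement follows from $N!/(B!B^{N-B})\ge(N/eB)^N$ and Stirling's formula.
\end{proof}

\begin{remark}
Shared-slot ESFS uses preemption, which can be avoided. Take the non-preemptive, work-conserving SBR server, and let one ESFS list, updated at service starts, decide replacements in its waiting buffer. The proof of (b) with $B=1$ then bounds the time until source-$n$ enters service. This two-slot server is therefore $(1,2N+1)$-isolating.
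\end{remark}

\subsection{Isolation within a Factor $R>1$}
The Z-channel with parameter $p$ maps input $0$ to output $0$, and maps input $1$ to output $1$ with probability $p$. Its capacity is \cite{golomb}
\begin{equation}\label{eq:C}
C(p)=\max_{0\le\alpha\le1}\big[h(\alpha p)-\alpha h(p)\big]=\ln\Big(1+p(1-p)^{(1-p)/p}\Big).
\end{equation}
The function $C$ is nondecreasing, with $C(0)=0$, $C(1)=\ln2$ and $C(p)\le p$. The ratio $C(p)/p$ extends to a positive continuous function on $[0,1]$, with value $1/e$ at $0$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For $R>1$ and $0<\theta\le1$, every $R$-isolating server with $B$ slots satisfies
\[
\ln|\cS|\ge NC(1/R)-\frac{2\theta N}R-\frac B\theta\ln\frac2\theta .
\]
\item[(b)] For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. For all $N\ge2$ and $R\ge1$, some non-preemptive server with one slot is $((1+\epsilon)R,c_\epsilon N)$-isolating and has
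\[
\ln|\cS|\le(1+\epsilon)NC(1/R)+c_\epsilon\ln N .
\]
\item[(c)] Let $N\to\infty$, with $R=R(N)>1$ bounded away from $1$ and $B+\ln N=o(N/R)$. Then the least memory of an $R$-isolating server with $B$ slots is
\[
(1+o(1))\,N\log_2\Big(1+\frac{(R-1)^{R-1}}{R^R}\Big)\quad\text{bits}.
\]
\end{itemize}
\end{theorem}

The idea of (a) is that, by \eqref{eq:little}, a server can keep almost none of the heavy packets, while it must keep enough of the light ones. Its decisions then form a Z-channel from the type of a source to the mark of its packet. A server may hold a packet and watch later arrivals before deciding. The next lemma deals with this by conditioning on those arrivals.

Let $\nu>\lambda\ge0$ and $0<\alpha<1$. Independently for each source, let $X_n=1$ (rate $\lambda$) with probability $a$, and $X_n=0$ (rate $\nu$) otherwise. A source has no arrival in $(0,\tau]$ with probability $\sigma=ae^{-\lambda\tau}+(1-a)e^{-\nu\tau}$. Choose $a$ so that $ae^{-\lambda\tau}=\alpha\sigma$. For each value of $X=(X_1,\dots,X_N)$, choose any stationary law $\pi_X$, and evaluate $q_n$ at these rates and this law.

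\begin{lemma}\label{lem:info}
Let $f:\{0,1\}^2\to\mathbb R$ satisfy $\alpha e^{f(1,y)}+(1-\alpha)e^{f(0,y)}\le1$ for $y=0,1$. Suppose that $u=f(1,1)-f(1,0)$ and $v=f(0,0)-f(0,1)$ are nonnegative. Then every server satisfies
\begin{align*}
\ln|\cS|\ge{}&E[H(\pi_X)]+\sigma N\big(\alpha f(1,0)+(1-\alpha)f(0,0)\big)\\
&+u\Big(E\sum_nX_nq_n-N\lambda\tau\Big)-v\Big(\frac B{\nu\tau}+\frac{\mu^*}\nu\Big).
\end{align*}
\end{lemma}
\begin{proof}
Given $X$, draw a state $S$ from $\pi_X$ and, independently, the record $W$ of all arrivals in $(0,\tau]$. Let $\chi_n$ indicate that source-$n$ has no arrival in $W$. Given $W$, the $X_n$ are independent, and $\Pr\{X_n=1\mid W\}=\alpha$ when $\chi_n=1$.

For each $n$, run the server from $S$ with an extra source-$n$ packet at time $0$, the arrivals $W$, and fresh internal randomness. Let $Y_n$ indicate that the extra packet is kept. Then $E[Y_n\mid X]=q_n$, and $Y_n$ is independent of $X$ given $(S,W)$. Conditional independence of the $X_n$ and data processing give
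\begin{align*}
\ln|\cS|\ge H(S\mid W)&=H(S\mid X)+I(S;X\mid W)\\
&\ge E[H(\pi_X)]+\sum_nI(X_n;Y_n\mid W).
\end{align*}
By Gibbs' inequality and the condition on $f$, we have $I(X_n;Y_n\mid W)\ge E[\chi_nf(X_n,Y_n)]$. Now expand
\[
f(X_n,Y_n)=f(X_n,0)+uX_nY_n-v(1-X_n)Y_n .
\]
The first term gives the expression containing $\sigma$. For the second, $E[\chi_nX_nY_n]\ge E[X_nq_n]-\lambda\tau$. For the third, \eqref{eq:little} gives $\sum_n(1-X_n)q_n\le(B/\tau+\mu^*)/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $p=1/R$, $\kappa=-\ln(1-p)$, $C=C(p)$ and $\alpha=e^{\kappa-\kappa R-C}$. By \eqref{eq:C}, $1-\alpha p=e^{-C}$. Take $\lambda=0$ and $\tau=\theta/\nu$, so that $a=\alpha\sigma$ and $\sigma\ge e^{-\theta}$. For each $X$, take $\pi_X$ from the set $\cA_0$ whose light sources are those with $X_n=1$. Define $f$ by
\[
f(0,0)=C,\qquad f(1,0)=C-\kappa,\qquad u=\kappa R-\theta,\qquad v=\ln(2/\theta).
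\]
Here $u\ge0$ because $\kappa R\ge1$. For $y=0$, the sum in the condition of Lemma~\ref{lem:info} equals $e^C(1-\alpha p)=1$. For $y=1$, it equals $e^{-\theta}+(1-\alpha)e^C\theta/2\le e^{-\theta}+\theta/2\le1$. The lemma gives
\[
\ln|\cS|\ge E[H(\pi_X)]+\sigma NC-\kappa aN+uE\sum_nX_nq_n-v\Big(\frac B\theta+\frac{\mu^*}\nu\Big).
\]
Multiplying \eqref{eq:total} by $u/(\kappa R)\in[0,1]$ and taking expectations, we obtain
\[
E[H(\pi_X)]+uE\sum_nX_nq_n\ge\frac{uaN}R=\kappa aN-\frac{\theta aN}R .
\]
Finally, $\sigma C\ge C-\theta C\ge C-\theta/R$ and $a\le1$. Letting $\nu\to\infty$ completes the proof.
\end{proof}

\subsection{The Scan and Compress Policy}
The matching server watches a small fraction of the sources at a time, and remembers a compressed subset of those that stayed silent. It uses the following codebook.

\begin{lemma}\label{lem:code}
Let $k\ge1$, $0<p\le1$ and $0<\delta<1$. There is a family $\cC$ of subsets of $\{1,\dots,k\}$ with $\ln|\cC|\le kC(p)+O_\delta(\ln(k+1))$ and the following property. For every $U\subseteq\{1,\dots,k\}$, there is a random member $Y$ of $\cC$ such that $Y\subseteq U$ and $\Pr\{i\in Y\}\ge(1-\delta)p$ for all $i\in U$.
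\end{lemma}
\begin{proof}
For each $s=1,\dots,k$, put $j=\lceil ps\rceil$ and draw $\big\lceil bk^3\binom kj/\binom sj\big\rceil$ independent uniform $j$-subsets. Let $|U|=s$ and $i\in U$. The number of these draws contained in $U$ is binomial, with some mean $m\ge bk^3$. The number that also contain $i$ is binomial with mean $mj/s\ge bk^2$. By Chernoff's bound, each count is within a factor $1\pm\delta/2$ of its mean, except with probability at most $2\exp(-\delta^2bk^2/12)$. There are at most $(k+1)2^k$ counts. For a large constant $b=b(\delta)$, some outcome therefore satisfies all these estimates.

Let $\cC$ consist of these draws and the empty set. For $U=\emptyset$, take $Y=\emptyset$. Otherwise, choose $Y$ uniformly among the draws for $s=|U|$ that are contained in $U$. Then $\Pr\{i\in Y\}\ge(1-\delta)j/s\ge(1-\delta)p$. Since $(j-1)/s\le p$, the entropy bounds for binomial coefficients and \eqref{eq:C} give
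\[
\frac{\binom kj}{\binom sj}\le k\,\frac{\binom k{j-1}}{\binom s{j-1}}\le k(k+1)\exp\Big(kh\big(\tfrac{j-1}k\big)-sh\big(\tfrac{j-1}s\big)\Big)\le k(k+1)e^{kC(p)} .
\]
This proves the bound on $|\cC|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We may assume $R\le N$. For larger $R$ the server built for $R=N$ suffices, since $NC(1/N)\le1$. Let $p=1/R$, and let $\delta\in(0,1/4)$ be small in terms of $\epsilon$. Set
\[
\bar p=\max\{p,\delta\},\quad w=\lceil\delta^{-2}\rceil,\quad J=\lfloor w\bar pR\rfloor+1,\quad k=\lceil N/J\rceil,\quad\beta=\frac{\delta\bar p}2,\quad L=\frac{(w+2)k}\beta .
\]
Then
\begin{equation}\label{eq:J}
J\ge w+1,\qquad w\bar pR\le J\le(1+\delta^2)w\bar pR,\qquad JL=O_\delta(N).
\end{equation}

\emph{The policy.} Divide the sources into $J$ blocks of size at most $k$, some of which may be empty. The blocks are scanned cyclically, and each scan lasts an exponential time of mean $L$. During a scan, the controller records whether each source of the block has been silent, has arrived without being admitted, or has been admitted. At the end of the scan it applies Lemma~\ref{lem:code}, with parameter $\bar p$, to the set of silent sources. The members of the resulting set $Y$ are \emph{open} during the next $w$ scans, after which $Y$ is forgotten.

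A packet is admitted if the server is idle and one of two conditions holds: its source is open, or its source is being scanned and has not yet been admitted in this scan. Admitted packets are served to completion, and all others are dropped.

\emph{Memory.} There are at most $J\,3^k|\cC|^w(N+1)$ states. By \eqref{eq:J}, $k\le Np/(w\bar p)+1\le\delta Np+1$. Hence
\[
\ln|\cS|\le Np\Big(\frac{C(\bar p)}{\bar p}+\delta\ln3\Big)+O_\delta(\ln N).
\]
The function $C(p)/p$ is positive and uniformly continuous on $[0,1]$, and $|\bar p-p|\le\delta$. For small $\delta$, the first term is thus at most $(1+\epsilon)NC(p)$, uniformly in $p$.

\emph{Busy time.} Fix $n$ and any initial state. A \emph{round} consists of $J$ consecutive scans, beginning with the block of source-$n$. Round $1$ is the first complete round. Let $\cF_i$ be the history up to the start of round $i+1$. Let $T$ be the time of the first source-$n$ admission after round $1$ starts, and let $I^*$ be its round. By Wald's identity,
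\begin{equation}\label{eq:V}
E[V_n]\le JL+JL\,E[I^*]+1 .
\end{equation}

Consider a scan in round $i\ge2$, and condition on $\cF_{i-2}$. The open sets in this scan were produced in rounds $i-1$ and $i$. Source-$m$ was silent during its own scan with probability $1/(1+\lambda_mL)$. Independently, it has $\lambda_mL$ arrivals on average in the present scan. At most $wk$ sources can be open, so the mean number of arrivals from open sources is at most $wk$. At most $k$ other packets are admitted, and one packet may be in service when the scan starts. A busy server completes packets at rate at least one. The conditional mean busy time in the scan is therefore at most $wk+k+1\le\beta L$.

\emph{The case $\lambda_nL\ge1$.} Keep the conditioning on $\cF_{i-2}$. Let $\psi$ be the probability that source-$n$ is admitted during its own scan in round $i$. Let $T'$ be the time from the start of this scan until that admission or the end of the scan, whichever comes first. The timer has rate $1/L$, so $1-\psi=E[T']/L$. During $T'$, admission occurs at rate $\lambda_n$ whenever the server is idle. Hence
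\[
\psi\ge\lambda_n(E[T']-\beta L)=\lambda_nL(1-\psi-\beta),
\]
and $\psi\ge(1-\beta)/2\ge1/4$. Applying this to the even rounds gives $E[I^*]\le8$. By \eqref{eq:J} and \eqref{eq:V}, $E[V_n]=O_\delta(N)$.

\emph{The case $\lambda_nL<1$.} Let $O_i$ be the time in round $i$ during which source-$n$ is open and the server is idle. The source is open during scans $2,\dots,w+1$ of the round with conditional probability at least $(1-\delta)\bar p/(1+\lambda_nL)$, independently of the lengths of those scans. Subtracting the busy time, we get, for $i\ge2$,
\[
E[O_i\mid\cF_{i-2}]\ge wL\Big(\frac{(1-\delta)\bar p}{1+\lambda_nL}-\beta\Big)\ge z:=\frac{(1-2\delta)\bar pwL}{1+\lambda_nL}.
\]
The event $\{i\le I^*+1\}$ belongs to $\cF_{i-2}$, so $zE[I^*]\le E\sum_{i=2}^{I^*+1}O_i$. The part of this sum accumulated before $T$ has mean at most $1/\lambda_n$, because admission occurs at rate $\lambda_n$ throughout it. The part accumulated after $T$ lies in scans $2,\dots,w+1$ of at most two rounds. By memorylessness, its mean is at most $2wL$. Thus
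\[
JL\,E[I^*]\le\frac{J(1+\lambda_nL)(1/\lambda_n+2wL)}{(1-2\delta)\bar pw}\le\frac{1+\delta^2}{1-2\delta}\cdot\frac R{\lambda_n}+\frac{5JL}{(1-2\delta)\bar p}.
\]
Together with \eqref{eq:J} and \eqref{eq:V}, this proves (b) for small $\delta$.

For (c), note that $C(1/R)=\ln(1+(R-1)^{R-1}/R^R)$ is of order $1/R$. In (a), take $\theta=\sqrt{BR/N}\to0$. Both error terms are then $o(N/R)$. For the upper bound, apply (b) with $R/(1+\epsilon)$ in place of $R$. Let $N\to\infty$ and then $\epsilon\to0$, using the uniform continuity of $C(p)/p$.
\end{proof}

\subsection{Average AoI under Bounded Load Asymmetry}
The sharp lower bounds above use widely separated rates. Up to constants, the same obstruction appears with only two rates, and for the metric $E[\Delta]=\frac1N\sum_nE[\Delta_n]$ used in \cite{ga}.

Let $\mu_n=1$ for all $n$. Let $\mathrm{OPT}(\bl)$ be the infimum of the long-run source-averaged AoI over all causal policies. These policies may preempt, know the rates, read time stamps and use unlimited storage. For $K\ge1$, the \emph{ratio} of a server is the supremum of $E[\Delta]/\mathrm{OPT}(\bl)$ over all $\bl$ with $\max_n\lambda_n\le K\min_n\lambda_n$ and all stationary laws.

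\begin{theorem}\label{thm:average}
With a common service rate, every server with $M$ bits and $B$ slots has ratio at least $\frac1{480}\min\{K,N/(M+B)\}$. There is an absolute constant $c_0$ such that, if $M\ge\max\{B,c_0\log_2N\}$, the best ratio attainable with at most $M$ bits and $B$ slots is $\Theta(\min\{K,1+N/M\})$, with absolute implied constants.
\end{theorem}
\begin{proof}
Let the ratio be $\rho<\infty$. Since $\rho\ge1$, we may assume $K>1$ for the lower bound. Apply Lemma~\ref{lem:info} with
\[
\lambda=\frac1N,\quad\nu=\frac KN,\quad\tau=\frac1\nu,\quad\alpha=\frac12,\quad f(0,0)=f(1,0)=0,\quad u=\ln\frac32,\quad v=\ln2 .
\]
Then $a\ge1/(1+e)>1/4$. Since $\ln2<2\ln(3/2)$, the lemma gives
\begin{equation}\label{eq:two}
E\sum_nX_nq_n\le2(M+B)+3N/K .
\end{equation}
For every $X$, Theorem~\ref{thm:perfect}(b) with one slot gives $\mathrm{OPT}\le3N$. Every delivered packet is kept, so $\Pr\{V_n\le x\}\le\lambda_nq_nx$, and hence $E[\Delta_n]\ge1/(2\lambda_nq_n)$. It follows that $\sum_{n:X_n=1}1/q_n\le6\rho N$. By the Cauchy--Schwarz and Jensen inequalities,
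\[
E\sum_nX_nq_n\ge\frac{E[(\sum_nX_n)^2]}{6\rho N}\ge\frac N{96\rho}.
\]
Comparison with \eqref{eq:two} proves the first statement. Together with $\rho\ge1$ and $B\le M$, it also gives the lower bound in the second.

For the upper bound, we first note that
\[
\mathrm{OPT}(\bl)\ge\max\Big\{\frac1N\sum_n\frac1{\lambda_n},\ \frac N2\Big\}.
\]
The first term holds because an age is at least the time since the last arrival. The second holds because an interval of length $x$ contains at most $x$ deliveries on average, so the mean fraction of ages above $x$ is at least $1-x/N$.

The one-slot server that admits any packet when idle has $N+1$ states. It satisfies $E[V_n]\le1+(1+\sum_m\lambda_m)/\lambda_n\le1/\lambda_n+NK+1$, so its ratio is $O(K)$. Alternatively, apply Theorem~\ref{thm:main}(b) with $\epsilon=1$ and $R=\max\{1,6N/M\}$. Since $C(p)\le p$, this server uses at most $M/2+O(\log N)\le M$ bits when $c_0$ is large. Its ratio is $O(1+N/M)$. The better of the two servers gives the result.
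\end{proof}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} evaluates the limit in Theorem~\ref{thm:main}(c). For large $R$, the entry is approximately $1/(eR\ln2)\approx0.531/R$. In comparison, perfect isolation of $N=10^4$ sources with one slot needs about $11.8$ bits per source, by Theorem~\ref{thm:perfect}. The table gives limits as $N\to\infty$. We have not optimized the constant $c_\epsilon$, and the codebook of Lemma~\ref{lem:code} is not explicit.

\begin{table}[h]
\centering
\caption{Limiting number of bits per source needed for $R$-isolation when $B=o(N)$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$R$ & $R\downarrow1$ & $1.1$ & $1.5$ & $2$ & $4$ & $10$\\\hline
Bits per source & $1$ & $0.778$ & $0.470$ & $0.322$ & $0.145$ & $0.055$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}
We determined, to leading order when $B=o(N)$, the memory that a finite-state server needs to isolate the AoI of Poisson sources with unknown rates and exponential service times. Perfect isolation requires ordering information, and ESFS lists supply essentially the least amount possible. Isolation within a fixed factor $R>1$ costs one Z-channel capacity per source, and a single packet slot is enough. Our bounds count run-time state, and do not count the size of the transition table or the computation per event. Explicit codebooks, the exact constant for the source-averaged ratio, and servers with an unbounded clock are left for future work.

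\end{document}
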